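# ON THE NUMBER OF POINTS IN CONCAVITY CONDITIONS FOR VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the existence theorem of Capătă and Kassay for weak vector equilibria, the functional that tests concavity may change with the convex combination, and combinations of every length are tested. We determine how many points are needed when the domain is convex and each combination is compared with its barycentre. Suppose that the ordering cone has nonempty interior and its dual spans a space of finite dimension $d$. Then $d+1$ points suffice for cone-upper semicontinuous functions, whatever the dimension of the domain. For every such cone, a polynomial example shows that $d$ points do not. For weak cone-saddle points of jointly continuous functions, the exact number for a $k$-dimensional variable is $\min\{k,d\}+1$.

## 1. INTRODUCTION

Let $Z$ be a real topological vector space, ordered by a convex cone $C\ne Z$ with $0\in C$ and $\operatorname{int}C\neq\emptyset$. Denote the dual cone by $C^*$. For $\varphi:A\times B\to Z$, the weak vector equilibrium problem reads

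(WVEP) find $\bar a\in A$ such that $\varphi(\bar a,b)\notin-\operatorname{int}C$ for all $b\in B$.

Extending a scalar result of Kassay and Kolumbán [8], Capătă and Kassay [4, Theorem 2.4] proved that (WVEP) is solvable if $A$ is compact, each $\varphi(\cdot,b)$ is $C$-upper semicontinuous, and the following conditions hold.

**(G)** For all $a_1,\dots,a_m\in A$, convex weights $\lambda_1,\dots,\lambda_m$ and $b_1,\dots,b_n\in B$, some $u^*\in C^*\setminus\{0\}$ satisfies
$$\min_j\sum_i\lambda_iu^*(\varphi(a_i,b_j))\le\sup_{a\in A}\min_j u^*(\varphi(a,b_j)).$$

**(M)** For all $b_1,\dots,b_n\in B$ and $z_1^*,\dots,z_n^*\in C^*$, not all zero,
$$\sup_{a\in A}\sum_jz_j^*(\varphi(a,b_j))\ge0 .$$

In (G) the functional may depend on the combination, but $m$ is unbounded. The other concavity assumption of [4], $C$-subconcavelikeness, involves only two points, but concerns all functionals at once. It extends to $m$ points by induction [4, Proposition 2.7] and leads to a cone-saddle point theorem [4, Theorem 4.3]. We ask whether the two advantages can be combined: *if the functional is free, how many points must be tested?* Induction is no longer available, since its steps would use different functionals.

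On abstract sets no bounded number is enough (Example 3.4). We therefore take $A$ convex and compare each combination with the value at its barycentre. The answer then depends on
$$d:=\dim\operatorname{span}C^*,$$
which equals $\dim Z$ when $Z$ is Euclidean and $C$ is closed and pointed.

* Testing $d$ points is insufficient for every cone, even for a polynomial on an interval. If $d=\infty$, no finite number is enough (Theorem 3.2).
* If $d<\infty$, testing $d+1$ points suffices under the remaining hypotheses of [4, Theorem 2.4] (Theorems 2.3 and 2.5).
* Under the quasi-semicontinuity discussed in [4, Section 3], even $d+k-1$ points can fail on a $k$-dimensional polytope, for $C=\mathbb R^d_+$ and $d,k\ge2$ (Example 3.3).
* For weak cone-saddle points of jointly continuous functions and $d<\infty$, the exact number for a $k$-dimensional variable is $\min\{k,d\}+1$ (Theorems 4.2 and 4.3).

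Since our existence results need convex domains, they complement those of [4] and do not contain them.

The closest earlier bounds known to us are of Carathéodory type. The classical argument gives $d+k$ points (Remark 2.2). For quadratic maps, dimension-free bounds follow from the theorem of Dines [5] and the rank bound of Barvinok [3]. We know of no earlier dimension-free bound for continuous or semicontinuous maps.

Our proof uses Dold's theorem [7]. The device of equalizing $p$ quantities on a skeleton and then counting comes from topological combinatorics; compare Alon [2] and Dobbins [6], and see [1] for other links between Borsuk–Ulam and Carathéodory theorems. To handle discontinuities we add a cyclic choice of approximation scales.

Section 2 contains the upper bound and Section 3 the lower bounds. Section 4 treats cone-saddle points.

## 2. SUFFICIENT CONDITIONS FOR WEAK SOLUTIONS

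Fix $e\in\operatorname{int}C$. We write $z\le w$ if $w-z\in C$, and $z<w$ if $w-z\in\operatorname{int}C$. By the separation theorem,
$$z\in\operatorname{int}C\iff u^*(z)>0\ \text{ for all }u^*\in C^*\setminus\{0\}.\tag{1}$$
If $d<\infty$, a basis of $\operatorname{span}C^*$ defines a continuous linear surjection $\pi:Z\to\mathbb R^d$. The set $K:=\pi(\operatorname{int}C)$ is an open convex cone. By (1), $\operatorname{int}C=\pi^{-1}(K)$ and $0\notin K$.

All convex domains below are nonempty subsets of real Hausdorff topological vector spaces. A function $f$ is *$C$-upper semicontinuous* ($C$-usc) if, for each $x$ and each $c\in\operatorname{int}C$, we have $f(x')<f(x)+c$ for all $x'$ near $x$.

For a finitely supported probability measure $\mu=\sum\lambda_i\delta_{x_i}$ on the convex domain of $f$, put
$$J_f(\mu):=\sum_i\lambda_if(x_i)-f\Big(\sum_i\lambda_ix_i\Big).$$

**Definition 2.1.** Let $X$ be convex. A function $f:X\to Z$ is *$(C,m)$-concave* if, for each $\mu$ with at most $m$ atoms, some $u^*\in C^*\setminus\{0\}$ satisfies $u^*(J_f(\mu))\le0$. Equivalently, $J_f(\mu)\notin\operatorname{int}C$ for all such $\mu$. The function $f$ is *$(C,m)$-convex* if $-f$ is $(C,m)$-concave.

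**Remark 2.2.** (a) Such functions can be very irregular. For $C=\mathbb R^2_+$ and an arbitrary $\vartheta:X\to[0,\pi/2]$, the function $f=(\cos\vartheta,\sin\vartheta)$ is $(C,m)$-concave for every $m$: take for $u^*$ the value of $f$ at the barycentre. The property persists when a $C$-concave function is added.

(b) If $d$ and $k=\dim X$ are finite, every $(C,d+k)$-concave function is $(C,m)$-concave for all $m$. Indeed, let $J_f(\mu)\in\operatorname{int}C$. Consider the probability measures $\nu$ on the atoms of $\mu$ that have the same barycentre and for which $\pi J_f(\nu)$ is a multiple of $\pi J_f(\mu)$. They form a polytope defined by nonnegativity and $d+k$ linear equations. A vertex maximizing the multiple has at most $d+k$ atoms, and its multiple is at least $1$.

Semicontinuity removes the dependence on $k$.

**Theorem 2.3.** *Let $d<\infty$, let $X$ be convex, and let $f:X\to Z$ be $C$-usc and $(C,d+1)$-concave. Then $f$ is $(C,m)$-concave for every $m$.*

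We first isolate the topological part of the proof. Let $N>d$, let $p>2N$ be prime, and let $\lambda\in(0,\infty)^N$. Consider the nonnegative matrices $a$ with rows $a_i\in\mathbb R^N$, $i\in\mathbb Z_p$, such that $\sum_ia_i=\lambda$. Let $E$ be the set of those having at most $dp+N-d$ nonzero entries.

The shift $(\sigma a)_i=a_{i+1}$ acts on $E$. We call a family $(z_i)_{i\in\mathbb Z_p}$ of continuous maps on $E$ *cyclic* if $z_i(\sigma a)=z_{i+1}(a)$ for all $i$ and $a$.

**Lemma 2.4.** (i) *For every cyclic family $z_i:E\to\mathbb R^d$, there is $a\in E$ at which all the $z_i(a)$ coincide.*

(ii) *Let $0<\gamma\le\min_j\lambda_j/p$. There is a cyclic family $s_i:E\to[1,\infty)$ such that each $a\in E$ has a row $a_i$ with one of the following properties:*

(A) *at most $d-1$ entries of $a_i$ are $\ge\gamma$;*

(B) *at most $d$ entries of $a_i$ are nonzero, and $s_i(a)=s_{i+1}(a)+3$.*

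*Proof.* (i) Dold's theorem ([7]; see also [9, Section 6.2]) gives the following. If $\mathbb Z_p$ acts freely on an $(n-1)$-connected compact polyhedron, and freely and orthogonally on $S^{n-1}$, then there is no continuous equivariant map from the polyhedron to $S^{n-1}$.

Put $n=d(p-1)$. The nonnegative matrices with $\sum a_i=\lambda$ form a product of $N$ simplices. A matrix with $N+r$ nonzero entries lies in the relative interior of an $r$-dimensional face. Thus $E$ is the $n$-skeleton of a convex polytope, and so is $(n-1)$-connected. The only matrix fixed by $\sigma$ has $Np>N+n$ nonzero entries. Since $p$ is prime, the action on $E$ is free.

The shift also acts freely on the unit sphere of the $n$-dimensional space
$$W=\Big\{(w_i)\in(\mathbb R^d)^p:\sum_i w_i=0\Big\}.$$
If the $z_i(a)$ never coincided, subtracting their mean and normalizing would give an equivariant map from $E$ to this sphere. This is impossible.

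(ii) For $a\in E$ and $0<h<\gamma$, put
$$S_h(a)=\{(i,j):a_{ij}>h\}.$$
This set meets every column and is not all of $\mathbb Z_p\times\{1,\dots,N\}$. It is therefore not invariant under cyclic shifts of the rows. The group $\mathbb Z_p$ acts freely on the non-invariant subsets. Hence we can assign to each such subset $S$ an index $\kappa(S)\in\mathbb Z_p$, so that adding $1$ to all row indices of $S$ adds $1$ to $\kappa(S)$.

With $[\,\cdot\,]$ denoting the residue in $\{0,\dots,p-1\}$, define
$$s_i(a)=1+\frac3\gamma\int_0^\gamma\big[\kappa(S_h(a))-i\big]\,dh .$$
If $h$ is not an entry of $a$, then $S_h$ is constant near $a$. So $s_i$ is continuous, by bounded convergence. The family is cyclic because $\kappa(S_h(\sigma a))=\kappa(S_h(a))-1$.

Suppose that no row of $a$ satisfies (A). Then every row has at least $d$ entries $\ge\gamma$. It follows that at most $N-d$ rows have more than $d$ nonzero entries. It also follows that at most $N-d$ entries lie in $(0,\gamma)$, so $\kappa(S_h(a))$ takes at most $N-d+1$ values as $h$ varies.

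Since $p>2(N-d)+1$, some index $i$ differs from all these values and has at most $d$ nonzero entries in its row. For this $i$, the integrand of $s_i$ exceeds that of $s_{i+1}$ by exactly $1$. This gives (B). ∎

*Proof of Theorem 2.3.* Composing with $\pi$, we may assume that $Z=\mathbb R^d$ and $\operatorname{int}C=K$. Suppose that $J_f(\mu)>0$ for a measure $\mu$ with atoms $x_1,\dots,x_N$. Necessarily $N>d+1$.

*Step 1: homogenization.* For $t\in\mathbb R^N_+\setminus\{0\}$, put $|t|=\sum t_j$, $x(t)=\sum t_jx_j/|t|$ and
$$G(t)=\sum_jt_jf(x_j)-|t|\,f(x(t)).$$
The map $G$ is positively homogeneous and vanishes on the coordinate half-axes. If $v=v_1+\dots+v_r$ with $v_l\in\mathbb R^N_+\setminus\{0\}$, then
$$G(v)-\sum_lG(v_l)=|v|\,J_f\Big(\sum_l\frac{|v_l|}{|v|}\,\delta_{x(v_l)}\Big).$$
Consequently
$$G(v_1+\dots+v_r)-\sum_{l=1}^rG(v_l)\notin K\qquad\text{whenever }r\le d+1.\tag{2}$$
Since $f$ is $C$-usc, for each $t$ and $\eta>0$ we have
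$$G(v)>G(t)-\eta e\qquad\text{for all $v$ near $t$.}\tag{3}$$

For small $\delta>0$, the set $\{t\in(0,\infty)^N:G(t)>\delta e\}$ contains the weight vector of $\mu$. By (3) it is open, and its subsets on which $Me-G(t)\in\operatorname{cl}K$, $M=1,2,\dots$, are relatively closed. These subsets cover it. Baire's theorem therefore gives a number $M>\delta$ and an open ball $U(\lambda,2R)\subset(0,\infty)^N$ such that
$$\delta e<G(v)<Me\qquad\text{for }v\in U(\lambda,2R).\tag{4}$$
All balls are taken in the maximum norm.

Fix a prime $p>2N$. Choose $q\in(0,1)$ so that the box
$$Q=\prod_j\,[q^{p-1}\lambda_j,\lambda_j]$$
lies in $U(\lambda,R)$. Put
$$\varepsilon=\frac{(1-q)\delta}{3},\qquad\theta=\frac{\varepsilon}{M}\in(0,1),\qquad\gamma=\min\Big\{\frac{q\theta R}{2},\ \min_j\frac{\lambda_j}{p}\Big\}.$$

*Step 2: approximation at nested scales.* We construct radii $\gamma=r_0>r_1>\cdots$ and continuous maps $G_\nu:Q\to\mathbb R^d$. Given $r_\nu$, use (3) to choose, for each $y\in Q$, a number $0<\rho_y<r_\nu$ such that $G>G(y)-\varepsilon e$ on $U(y,2\rho_y)$. Finitely many balls $U(y,\rho_y)$ cover $Q$. Let $r_{\nu+1}$ be the least of their radii. With a subordinate partition of unity $(\psi_y)$, set
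$$G_\nu(t)=\sum_y\psi_y(t)G(y).$$

Call $y\in Q$ a *$\nu$-anchor* of $t\in Q$ if
$$\|y-t\|<r_\nu\qquad\text{and}\qquad G(v)>G(y)-\varepsilon e\ \text{ for all }v\in U(t,r_{\nu+1}).$$
By construction, each $t$ has a $\nu$-anchor, and $G_\nu(t)$ is a convex combination of values of $G$ at $\nu$-anchors of $t$.

Define $G_s$ for real $s\ge0$ by linear interpolation between consecutive integers. Then $G_s(t)$ is jointly continuous, and $G_s(t)>\delta e$. For $\nu\le s\le\nu+1$, only anchors of levels $\nu$ and $\nu+1$ contribute to $G_s(t)$. Hence
$$G(v)>G_s(t)-\varepsilon e\qquad\text{if }\nu\le s\le\nu+1\text{ and }\|v-t\|<r_{\nu+2}.\tag{5}$$
Anchors of $t$ of level at least $\nu+1$ lie in $U(t,r_{\nu+1})$. Hence
$$G(y)<G_s(t)+\varepsilon e\qquad\text{if $y$ is a $\nu$-anchor of $t$ and }s\ge\nu+1.\tag{6}$$

*Step 3: a cycle with equal values.* Take $E$ and $(s_i)$ from Lemma 2.4, and put
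$$t_i(a)=\sum_{l=1}^pq^{\,l-1}a_{i-l}.$$
This is a cyclic family with values in $Q$, and
$$t_{i+1}=q\,t_i+(1-q^p)\,a_i .$$
By Lemma 2.4(i), there is $a\in E$ for which all the vectors $G_{s_i(a)}(t_i(a))$ equal the same $w$. Note that $w>\delta e$. Fix this $a$ and an index $i$ satisfying (A) or (B). Write $\tau=(1-q^p)a_i$. In both cases we shall use the implication
$$G(v)>w-\varepsilon e,\quad G(y)<w+\varepsilon e\quad\Longrightarrow\quad G(v)-qG(y)>\varepsilon e,\tag{7}$$
which holds because $(1-q)w>3\varepsilon e$.

*Step 4: case* (B). Let $\nu=\lfloor s_{i+1}\rfloor$, and let $y$ be a $(\nu+2)$-anchor of $t_i$. Since $s_i\ge\nu+3$, relation (6) gives $G(y)<w+\varepsilon e$. The point $v=qy+\tau$ satisfies
$$\|v-t_{i+1}\|=q\|y-t_i\|<r_{\nu+2},$$
so (5) gives $G(v)>w-\varepsilon e$. By (7), $G(v)-G(qy)\in K$. But $v$ is the sum of $qy$ and at most $d$ vectors on the coordinate half-axes. This contradicts (2).

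*Step 5: case* (A). Write $\tau=\tau'+\tau''$ with nonnegative summands, where $\tau'$ has at most $d-1$ nonzero entries and $\|\tau''\|<\gamma$. Let $y$ be a $0$-anchor of $t_i$. Since $s_i\ge1$, relations (5)–(7) give
$$G(t_{i+1})-qG(y)>\varepsilon e .$$
Put $c=y+\theta^{-1}(t_i-y+\tau''/q)$. Then $\|c-y\|<2\gamma/(q\theta)\le R$, so (4) applies to $c$. Moreover,
$$t_{i+1}=(1-\theta)qy+\theta qc+\tau'.$$
Splitting $\tau'$ along the axes makes this a sum of at most $d+1$ vectors. However,
$$\begin{aligned}G(t_{i+1})-G((1-\theta)qy)-G(\theta qc)&=G(t_{i+1})-qG(y)+\theta q\,\big(G(y)-G(c)\big)\\&>\varepsilon e-\theta Me=0 .\end{aligned}$$
This again contradicts (2). ∎

We now deduce the existence result. Its covering and separation steps follow [4]. The functional that tests concavity may depend on $b$ as well as on the combination.

**Theorem 2.5.** *Let $d<\infty$, let $A$ be compact and convex, and let $\varphi:A\times B\to Z$ satisfy* (M). *If each $\varphi(\cdot,b)$ is $C$-usc and $(C,d+1)$-concave, then* (WVEP) *has a solution.*

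*Proof.* Otherwise the open sets $\{a:\varphi(a,b)<-\varepsilon e\}$, with $b\in B$ and $\varepsilon>0$, cover $A$. By compactness there are $b_1,\dots,b_n$ and a single $\varepsilon>0$ such that each $a$ satisfies $\varphi(a,b_j)<-\varepsilon e$ for some $j$.

The convex hull of the vectors $(\varphi(a,b_j)+\varepsilon e)_{j\le n}$, $a\in A$, meets $(\operatorname{int}C)^n$. If it did not, separation would give $z_j^*\in C^*$, not all zero, with
$$\sup_{a\in A}\sum_jz_j^*(\varphi(a,b_j))\le-\varepsilon\sum_jz_j^*(e)<0,$$
contrary to (M).

Thus some $\mu=\sum\lambda_i\delta_{a_i}$ satisfies $\sum_i\lambda_i\varphi(a_i,b_j)>-\varepsilon e$ for every $j$. Its barycentre $\bar a$ satisfies $\varphi(\bar a,b_j)<-\varepsilon e$ for some $j$. For this $j$ we obtain $J_{\varphi(\cdot,b_j)}(\mu)\in\operatorname{int}C$, which contradicts Theorem 2.3. ∎

## 3. LOWER BOUNDS FOR THE NUMBER OF POINTS

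By a *polynomial* with values in $Z$ we mean a finite sum of real polynomials multiplied by fixed vectors. Let $I=[-1,3]$. In the next two statements $d$ may be infinite.

**Lemma 3.1.** *For every integer $m$ with $1\le m\le d$, there are a $(C,m)$-concave polynomial $g:I\to Z$ and a measure $\mu$ with $m+1$ atoms such that $J_g(\mu)=e$.*

*Proof.* Let $h_1(t)=-t^3$. Let $h_2,\dots,h_m$ be nonzero, nonnegative $C^2$ functions with pairwise disjoint supports in $[2,3]$. We claim that each $\nu$ with at most $m$ atoms satisfies $J_{h_j}(\nu)\le0$ for some $j$.

Suppose that $J_{h_j}(\nu)>0$ for $j=2,\dots,m$. Then $\nu$ has an atom in each of the $m-1$ supports, so at most one atom lies outside $[2,3]$. The function $h_1$ is concave on $[2,3]$. Hence $J_{h_1}(\nu)\le0$ if there is no outside atom. The same holds if $\nu$ is a point mass.

In the remaining case, $\nu=\alpha\delta_a+(1-\alpha)\nu'$, where $\nu'$ is carried by $[2,3]$. Let $b$ be the barycentre of $\nu'$, and put $x=\alpha a+(1-\alpha)b$. Then
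$$J_{h_1}(\nu)\le x^3-\alpha a^3-(1-\alpha)b^3=-\alpha(1-\alpha)(b-a)^2(a+b+x)\le0,$$
because $a,x\ge-1$ and $b\ge2$. This proves the claim.

The measure $\frac12(\delta_{-1}+\delta_0)$ has $J_{h_1}=3/8$. For each $j\ge2$, move a small positive mass to a point where $h_j>0$. We obtain a measure $\mu$ with $m+1$ atoms and negative barycentre, such that $J_{h_j}(\mu)>0$ for all $j$.

For $\eta>0$, the Weierstrass theorem provides polynomials $g_j$ with $h_j''-\eta\le g_j''\le h_j''$ on $I$, having the same value and derivative as $h_j$ at $0$. Since $h_j-g_j$ is convex, $J_{g_j}\le J_{h_j}$. So the claim also holds for $g_1,\dots,g_m$. For small $\eta$ we still have $J_{g_j}(\mu)>0$, and after positive rescaling $J_{g_j}(\mu)=1$ for all $j$.

Choose linearly independent $u_1^*,\dots,u_m^*\in C^*$ with $u_j^*(e)=1$. Choose $w_j\in Z$ with $u_i^*(w_j)=1$ for $i=j$ and $0$ otherwise. Replacing $w_m$ by $e-\sum_{j<m}w_j$ preserves these relations and gives $\sum w_j=e$. The polynomial $g=\sum g_jw_j$ satisfies $u_j^*\circ g=g_j$, so it is $(C,m)$-concave. Finally, $J_g(\mu)=\sum w_j=e$. ∎

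Each $\pm w_j$ is bounded above by a multiple of $e$. Hence there is $L>0$ such that
$$g(s)-g(t)\le L|s-t|\,e\qquad(s,t\in I).\tag{8}$$

**Theorem 3.2.** *For every integer $m$ with $1\le m\le d$, there is a function $\varphi:I\times\{-1,1\}\to Z$ such that:*

(i) *each $\varphi(\cdot,b)$ is a $(C,m)$-concave polynomial;*

(ii) (M) *holds, and* (G) *holds for combinations of at most $m$ points;*

(iii) (WVEP) *has no solution.*

*In particular, there is no cone for which $d+1$ can be replaced by $d$ in Theorem 2.3 or Theorem 2.5.*

*Proof.* Take $g$ and $\mu$ from Lemma 3.1, and let $\bar t$ be the barycentre of $\mu$. Put
$$\varphi(a,b)=g(a)-g(\bar t)-\tfrac12e+Lb(a-\bar t)\,e .$$
We have $J_{\varphi(\cdot,b)}=J_g$ for both values of $b$. This gives (i), with a functional independent of $b$. Evaluating at the barycentre then gives (G) for at most $m$ points.

The $\mu$-average of $\varphi(\cdot,b)$ is $e/2$ for each $b$. Since a supremum is at least an average, (M) follows.

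Finally, given $a$, choose $b$ with $b(a-\bar t)=-|a-\bar t|$. By (8), $\varphi(a,b)\le-e/2<0$. ∎

Following [4, Definition 3.4], call $f$ *quasi-upper semicontinuous* (q-usc) if all sets $\{x:f(x)\ge z\}$ are closed. The next example shows that this cannot replace $C$-upper semicontinuity in Theorems 2.3 and 2.5. In fact, the bound $d+k$ of Remark 2.2(b) is then exact.

**Example 3.3.** Let $d,k\ge2$, $Z=\mathbb R^d$, $C=\mathbb R^d_+$, $e=(1,\dots,1)$ and $N=d+k$. Let $A\subset\mathbb R^k$ be a $k$-dimensional polytope of diameter at most $1$, with $N$ vertices $x_1,\dots,x_N$ whose sum is zero. The space
$$V=\Big\{v\in\mathbb R^N:\sum v_i=0,\ \sum v_ix_i=0\Big\}$$
has dimension $d-1$.

Choose a $d\times N$ matrix $T$ that sends $\lambda^0=(1/N,\dots,1/N)$ to $e$ and maps $V$ isomorphically onto $\{z:\sum z_j=0\}$. The set $\{v\in V:e+Tv\ge0\}$ is bounded. Multiplying $T|_V$ by a large constant, we may assume that its elements satisfy $\|v\|_\infty<1/N$. Then every probability vector $\lambda$ with $\sum\lambda_ix_i=0$ and $T\lambda\ge0$ has all entries positive.

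Let $M>0$ bound the absolute values of the entries of $T$. By compactness, there is $\eta>0$ such that no $\lambda\in\mathbb R^N_+$ with a zero entry satisfies
$$1-\eta\le\sum\lambda_i\le1,\qquad\Big\|\sum\lambda_ix_i\Big\|\le\eta,\qquad T\lambda\ge-M\eta e.\tag{9}$$
Put $S=\{0,x_1,\dots,x_N\}$. Let $g(0)=0$, let $g(x_i)$ be the $i$-th column of $T$, and let
$$g(x)=\Big(M,\ -\frac{M}{\eta\operatorname{dist}(x,S)},\ 0,\dots,0\Big)\qquad(x\in A\setminus S).$$
The uniform measure on the vertices has $J_g=e$. We show that $g$ is nevertheless $(C,N-1)$-concave.

Let $\nu$ have at most $N-1$ atoms. We may assume that it is not a point mass, so its barycentre is not a vertex. If the barycentre is outside $S$, the first coordinate of $J_g(\nu)$ is nonpositive.

If the barycentre is $0$, discard any atom at $0$ and renormalize; this only rescales $J_g(\nu)$. Put $\lambda_i=\nu(\{x_i\})$ and $\beta=1-\sum\lambda_i$. If $\beta\ge\eta$, the second coordinate of $J_g(\nu)$ is at most $M-\beta M/\eta\le0$. If $\beta<\eta$, then $J_g(\nu)>0$ would imply (9), although $\lambda$ has a zero entry.

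Now take $B=\mathbb R^k$ and
$$\varphi(a,b)=g(a)-\tfrac12e+\langle b,a\rangle e .$$
The functions $g$ and $\varphi(\cdot,b)$ are $(C,d+k-1)$-concave. They are q-usc, because they are continuous off the finite set $S$ and their second coordinates tend to $-\infty$ at $S$. Averaging over the vertices gives (M). But (WVEP) has no solution: $\varphi(0,b)=-e/2$, and for $a\ne0$ we have $\varphi(a,-ra)<0$ when $r$ is large.

The last example concerns the abstract setting of [4], where the comparison point need not be a barycentre. There the number of points in (G) cannot be bounded at all.

**Example 3.4.** Fix $m\ge1$, and let $Z=\mathbb R^2$, $C=\mathbb R^2_+$ and $R=2(m+1)^2$. Take $B=\{0,\dots,m\}$ and the discrete space $A=\{a_i,a_i':i\in B\}$. Define
$$\varphi(a_i,b)=\begin{cases}(m,m),&b=i,\\(-1,-1),&b\ne i,\end{cases}\qquad\varphi(a_i',b)=\begin{cases}(-\frac12,-R),&b=i,\\(m,-R),&b\ne i.\end{cases}$$
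Clearly (WVEP) has no solution. The functions $\varphi(a_i,\cdot)$ have average zero, so (M) holds.

A convex combination of at most $m$ functions $\varphi(a,\cdot)$ omits some $a_j$. Let $\beta$ be its total weight on the primed points. If $\beta\le1/(2m+2)$, its first coordinate is at most $-1+\beta(m+1)\le-\frac12$ at $b=j$, and at most $m$ elsewhere. It is therefore majorized by $\varphi(a_j',\cdot)$ in that coordinate. Otherwise its second coordinate is at most $m-\beta R<-1$, so it is majorized by $\varphi(a_0,\cdot)$ in the second coordinate. Thus (G) holds for all combinations of at most $m$ points.

## 4. APPLICATIONS TO CONE-SADDLE POINTS

**Definition 4.1** ([12]; see [4, Definition 4.1]). A pair $(\bar x,\bar y)$ is a *weak $C$-saddle point* of $f:X\times Y\to Z$ if no $x\in X$ satisfies $f(x,\bar y)>f(\bar x,\bar y)$ and no $y\in Y$ satisfies $f(\bar x,y)<f(\bar x,\bar y)$.

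**Theorem 4.2.** *Let $d<\infty$. Let $X$ and $Y$ be compact convex sets of dimensions $k$ and $l$, possibly infinite, and let $f:X\times Y\to Z$ be jointly continuous. Suppose that:*

(i) *each $f(\cdot,y)$ is $(C,\min\{k,d\}+1)$-concave;*

(ii) *each $f(x,\cdot)$ is $(C,\min\{l,d\}+1)$-convex.*

*Then $f$ has a weak $C$-saddle point.*

*Proof.* We first observe that, for all $(x,y)$,
$$x\notin\operatorname{co}\{x':f(x',y)>f(x,y)\},\qquad y\notin\operatorname{co}\{y':f(x,y')<f(x,y)\}.\tag{10}$$
Failure of the first relation gives a measure $\mu$ with $J_{f(\cdot,y)}(\mu)>0$. If $k\ge d$, this contradicts Theorem 2.3. If $k<d$, Carathéodory's theorem lets us take $\mu$ with at most $k+1$ atoms, contrary to (i). The second relation is symmetric.

The passage from (10) to an equilibrium is standard (compare [11]); we give it using Nash's map [10]. Suppose that there is no weak $C$-saddle point. The continuous function $\chi(z)=\operatorname{dist}(\pi z,\mathbb R^d\setminus K)$ is positive exactly on $\operatorname{int}C$. By compactness, there are nonempty finite families $(x_i)$ and $(y_j)$ such that, at every $(x,y)$, one of the numbers
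$$P_i=\chi\big(f(x_i,y)-f(x,y)\big),\qquad Q_j=\chi\big(f(x,y)-f(x,y_j)\big)$$
is positive.

For probability vectors $\alpha,\beta$, evaluate these numbers at $x=\sum\alpha_ix_i$, $y=\sum\beta_jy_j$. By Brouwer's theorem, the map
$$(\alpha,\beta)\mapsto\Big(\frac{\alpha+P}{1+\sum P_i},\ \frac{\beta+Q}{1+\sum Q_j}\Big)$$
has a fixed point. If $\sum P_i>0$ there, then $\alpha=P/\sum P_i$, which violates the first relation in (10). Otherwise $\sum Q_j>0$, and the second relation is violated. ∎

**Theorem 4.3.** *Let $m$ be an integer with $1\le m\le d$, and let $X=Y$ be the $m$-dimensional simplex. There is a polynomial $f:X\times Y\to Z$ that is $(C,m)$-concave in $x$, is affine in $y$, and has no weak $C$-saddle point.*

*Proof.* Take $g$ and $\mu=\sum_{j=0}^m\lambda_j\delta_{t_j}$ from Lemma 3.1. Regard $X$ as the set of probability vectors in $\mathbb R^{m+1}$, and put
$$\Gamma(x)=g\Big(\sum_jx_jt_j\Big)-\sum_jx_jg(t_j).$$
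Affine substitutions and affine summands preserve $(C,m)$-concavity, so $\Gamma$ is $(C,m)$-concave. It vanishes at the vertices, and $\Gamma(\lambda)=-e$.

Let $\rho(x)=\max_j(\lambda_j-x_j)$. Then $\|x-\lambda\|_\infty\le m\rho(x)$. As in (8), there is $L'>0$ with $\Gamma(x)-\Gamma(\lambda)\le L'\rho(x)e$. Define
$$f(x,y)=\Gamma(x)+(L'+1)\langle y,x-\lambda\rangle e .$$

Suppose that $(x,y)$ is a weak $C$-saddle point. The values of $f(x,\cdot)$ differ by multiples of $e$. Hence $y$ minimizes $\langle y,x-\lambda\rangle$, and the minimum is $-\rho(x)$. If $x\ne\lambda$, then
$$f(\lambda,y)-f(x,y)\ge\rho(x)e>0 .$$
If $x=\lambda$, some vertex $v$ satisfies $\langle y,v-\lambda\rangle\ge0$, and then $f(v,y)-f(\lambda,y)\ge e>0$. Both cases are impossible. ∎

Taking $m=\min\{k,d\}$ and adding dummy variables to $X$ shows that the number in Theorem 4.2(i) cannot be lowered, for any cone with $d<\infty$ and any $k\ge1$. Exchanging the variables and changing the sign gives the same conclusion for (ii).

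The proof of [4, Theorem 4.3] produces a saddle point of a scalar function $u^*\circ f$. Theorem 4.2 also covers cases in which no such point exists.

**Example 4.4.** Let $X=Y=[-1,1]$, $C=\mathbb R^2_+$ and
$$f(x,y)=(-x^2-3y^2+4xy,\ \ 3x^2+y^2+4xy).$$
The first coordinate is concave in $x$ and the second is convex in $y$, so Theorem 4.2 applies. For $u^*=(1-s,s)$ with $0\le s\le1$,
$$u^*(f(x,y))=(4s-1)x^2+(4s-3)y^2+4xy .$$
If $s>1/4$, a saddle point of this function must have $x=\pm1$. Minimization then forces $y=-x$, and replacing $x$ by $-x$ increases the value. If $s<3/4$, a saddle point must have $y=\pm1$. Maximization then forces $x=y$, and replacing $y$ by $-y$ decreases the value. Thus $u^*\circ f$ has no saddle point for any nonzero $u^*\in C^*$.
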